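# How often does empirical half-space depth vanish? Elliptical tails are the worst case in dimensions two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical half-space depth gives no information about a new observation that falls outside the convex hull of the data. Einmahl, Li and Liu repaired this defect for multivariate regularly varying distributions. We ask how large the defect can be within their model. Its probability is asymptotic to $\kappa/n$, where $\kappa$ depends on the tail index $\alpha$ and on an arbitrary spectral measure. In dimensions two and three, and for every $\alpha\ge1$, we prove that elliptical tails are the unique maximizers of $\kappa$ among centrally symmetric tails. The case $\alpha=1$ is equivalent to a 1982 theorem of Schneider on random hyperplanes. In the plane we also bound $\kappa$, without symmetry, in terms of the volume product of the limiting depth region. Bounds for heavier tails and for finite samples follow.

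## 1. Introduction

The half-space depth of Tukey (1975) orders multivariate observations from the center outward. Its sample version is zero outside the convex hull of the data, and it ties all the vertices of that hull. Einmahl, Li and Liu (2015), henceforth ELL, removed both defects with an extreme value estimator $R_n$. For another remedy see Nagy and Dvořák (2021), and for the decay of depth in the tail see Singha, Kratz and Vadlamani (2025).

To show that a repair is needed, ELL quote the size of the defects for normal data in dimensions two and three. The normal distribution, however, lies outside their multivariate model, which consists of heavy tails with nearly arbitrary angular shape. How large can the defects be inside that model, and which shape is the worst?

Let $X_1,X_2,\ldots$ be i.i.d. in $\mathbb R^d$, with a law $P$ that gives no mass to hyperplanes. Write $P_n$ for the empirical measure and $C_n$ for the convex hull of the first $n$ observations. The empirical depth $D_n(x)$ is the infimum of $P_n(H)$ over closed half-spaces $H\ni x$. Put
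$$p_n=\mathbb P\big(D_n(X_{n+1})=0\big),\qquad T_n=\#\{i\le n: D_n(X_i)=1/n\}.$$
Then $p_n=\mathbb P(X_{n+1}\notin C_n)$, and $T_n$ is the number of vertices of $C_n$. By exchangeability, $\mathbb ET_n=np_{n-1}$ [Efron (1965)], so one number measures both defects.

Under regular variation with tail index $\alpha$, both $np_n$ and $\mathbb ET_n$ tend to a constant $\kappa$. We determine its extremes over all symmetric tails, for $d=2,3$ and $\alpha\geq 1$. The minimum is $2d$. The maximum, denoted $c_d(\alpha)$, is attained only by elliptical tails.

| | $\alpha=1$ | $\alpha=2$ | $\alpha=3$ |
|---|---|---|---|
| $c_2(\alpha)$ | $\pi^2/2\approx4.93$ | $6$ | $45\pi^2/64\approx6.94$ |
| $c_3(\alpha)$ | $2+2\pi^2/3\approx8.58$ | $12$ | $2+48\pi^2/35\approx15.54$ |

For example, ELL simulate a bivariate elliptical and a bivariate "clover" distribution, both with $\alpha=3$. For large $n$, the depth $D_n$ vanishes strictly less often under the clover. The same is true of every other symmetric nonelliptical tail with that index.

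The values $c_d(\alpha)$ are known as the values for spherical tails. See Carnal (1970) and Davis, Mulrow and Resnick (1987) for $d=2$, and Kabluchko, Marynych, Temesvari and Thäle (2019) for higher dimensions. The closest extremal result is that of Schneider (1982); see also Schneider and Weil (2008), Section 10.4. He expressed the mean vertex number of a cell cut out by random hyperplanes as the volume product of a zonoid, and applied the Blaschke–Santaló inequality. Polarity and Euler's relation turn this into the symmetric case $\alpha=1$ of our inequalities. For $\alpha>1$ the relevant integral does not factor into two volumes, and we know of no earlier sharp bound.

Our replacement for the factorization has two parts. The first is a differential inequality for the quantiles of the tail as seen from a rotating direction. The second is a Poincaré inequality on the rotation group, which carries the planar estimate to dimension three without loss.

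Section 2 states the results, and Section 3 interprets them for control charts and classification. Section 4 describes what remains open. The proofs are in Section 5.

## 2. Methodology and main results

### 2.1. The limiting constant

Let $\Theta$ be the unit sphere. A *tail measure* of index $\alpha>0$ is a measure $\nu$ on $\mathbb R^d\setminus\{0\}$ of the form
$$\nu\{x:\|x\|>r,\ x/\|x\|\in A\}=r^{-\alpha}\sigma(A),$$
where the spectral measure $\sigma$ is finite and
$$g(y):=\nu\{x:y^Tx> 1\}=\int_\Theta (y^Ts)_+^\alpha\,\sigma(ds)>0\qquad\text{for all }y\ne0. \tag{1}$$
We call $\nu$ *symmetric* if it is invariant under $x\mapsto-x$. We call it *elliptical* if it is an invertible linear image of a rotation invariant tail measure.

The law $P$ is regularly varying with tail measure $\nu$ if
$$\lim_{t\to\infty}\frac{\mathbb P(X_1\in tB)}{\mathbb P(\|X_1\|\ge t)}=\nu(B) \tag{2}$$
for all Borel sets $B$ that are bounded away from $0$ and satisfy $\nu(\partial B)=0$. Both (1) and (2) are among the assumptions of ELL. Symmetry of $\nu$ places no restriction on the central part of $P$.

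Let $\Pi$ be a Poisson process with intensity $\nu$. Its convex hull $C$ is almost surely a polytope with $0$ in its interior (see Section 5). Define $\kappa(\nu)$ as the expected number of vertices of $C$. This number is unchanged by invertible linear maps, and hence also when $\nu$ is multiplied by a constant.

**Theorem 1.** *If (1) and (2) hold, then $np_n\to\kappa(\nu)$ and $\mathbb ET_n\to\kappa(\nu)$, and $\kappa(\nu)<\infty$.*

**Remark 1.** Weak convergence of the rescaled hull to $C$ is known; see Davis, Mulrow and Resnick (1987) and Simarova (2022). Theorem 1 only adds uniform integrability.

With $\mathrm B$ the beta function, set
$$b=\frac1{\mathrm B(\frac12,\frac{\alpha+1}2)},\qquad c_2(\alpha)=4\pi b^2\,\mathrm B\big(\tfrac12,\tfrac{2\alpha+1}2\big),\qquad c_3(\alpha)=2+4\pi^2b^3\,\mathrm B\big(\tfrac12,\tfrac{3\alpha+1}2\big).$$

### 2.2. Dimension two

For $\alpha\ge1$, Minkowski's inequality shows that $h=g^{1/\alpha}$ is the support function of the convex body
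$$K=\{x: u^Tx\le h(u)\text{ for all }u\in\Theta\}.$$
This is the set of points whose half-space depth with respect to $\nu$ is at least $1$. It is the limiting shape of the extreme depth regions of $P$; see He and Einmahl (2017). Write $K^\circ$ for its polar body and $|\cdot|$ for area.

**Theorem 2.** *Let $\nu$ be a tail measure on $\mathbb R^2$ of index $\alpha\ge1$. Then*
$$\kappa(\nu)\le c_2(\alpha)\,\frac{\sqrt{|K|\,|K^\circ|}}{\pi}. \tag{3}$$
*If the centroid of $K$ is the origin, in particular if $\nu$ is symmetric, then $\kappa(\nu)\le c_2(\alpha)$, with equality if and only if $\nu$ is elliptical.*

**Remark 2.** The right side of (3) involves only the tail index and the shape of the extreme depth contours. These are the two ingredients from which ELL build $R_n$.

**Remark 3.** Without some centering, $\kappa$ is unbounded for each fixed $\alpha\ge1$. An example follows the proof of Theorem 2.

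### 2.3. Dimension three

**Theorem 3.** *Let $\nu$ be a symmetric tail measure on $\mathbb R^3$ of index $\alpha\ge1$. Then $\kappa(\nu)\le c_3(\alpha)$, with equality if and only if $\nu$ is elliptical.*

**Remark 4.** Neither theorem requires any smoothness of $\sigma$. The proof of the inequality in Theorem 3 uses symmetry only through $K=-K$.

**Remark 5.** The polar of $C$ is the zero cell of a Poisson hyperplane process with distance exponent $\alpha$ and directional distribution proportional to $\sigma$, in the sense of Hug and Schneider (2007). Thus, for $d\le3$ and $\alpha\ge1$, isotropy maximizes every expected face number of this cell among even directional distributions.

### 2.4. Heavier tails and finite samples

**Theorem 4.** *Let $d\in\{2,3\}$ and let $\nu$ be a symmetric tail measure of any index $\alpha>0$. Then*
$$2d\le\kappa(\nu)\le c_d(\max(\alpha,1)).$$
*The lower bound is attained when $\nu$ is concentrated on $d$ lines.*

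Call $V$ Fréchet$(\alpha)$ if $V^{-\alpha}$ is standard exponential, and Pareto$(\alpha)$ if $V^{-\alpha}$ is uniform on $(0,1)$. The next result does not assume (2).

**Theorem 5.** *Let $d\in\{2,3\}$, $\alpha\ge1$ and $n>d$. Suppose that $P$ is symmetric about $0$ and is the law of $VS$, where $S$ is any random vector independent of $V$.*

*(a) If $V$ is Fréchet$(\alpha)$, then $\ np_{n-1}\le c_d(\alpha)+\binom nd2^{d-n}$.*

*(b) If $V$ is Pareto$(\alpha)$, then $\ np_{n-1}\le \frac{e}{e-1}\,c_d(\alpha)+\binom nd2^{d-n}$.*

**Remark 6.** The constant $c_d(\alpha)$ in (a) cannot be lowered: take $S$ uniform on $\Theta$ and let $n\to\infty$.

Part (b) covers every even density $f$ for which $r\mapsto r^{\alpha+d}f(ru)$ is nondecreasing for all $u\in\Theta$. Indeed, given the direction of $X_1$, the variable $\|X_1\|^{-\alpha}$ then has a nonincreasing density. By Khintchine's theorem it is a scale mixture of uniform variables. All the heavy-tailed bivariate and trivariate examples of ELL satisfy this condition with their own tail index.

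## 3. Impact of the bounds on applications

### 3.1. Statistical process control

The depth chart of Liu (1995), computed with $D_n$, signals whenever a new observation has depth zero. Its false alarm rate is therefore at least $p_n$, whatever the nominal level. For symmetric tails with $\alpha\ge1$, this floor lies to first order between $2d/n$ and $c_d(\alpha)/n$.

In the setting of ELL with $d=2$, $\alpha=3$ and $n=500$, these two values are $0.8\%$ and $1.4\%$, against a nominal rate of $0.27\%$. To this order, no symmetric tail avoids the inflation that they observed, and their elliptical example has the highest floor.

### 3.2. Classification

The *DD*-classifier of Li, Cuesta-Albertos and Liu (2012) has to guess when both empirical depths vanish. For an observation from a given class, this has probability at most the $p_n$ of that class. Suppose the class has $500$ training points and a density as in Remark 6 with $\alpha=3$. Theorem 5(b) then bounds this probability by $2.2\%$ for $d=2$ and by $5.0\%$ for $d=3$. These figures also limit what can be gained by changing the rule only at such points.

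## 4. Concluding remarks

In dimensions two and three, with symmetric tails of index at least one, the spherical calculation gives the exact worst case for how often empirical depth vanishes.

Three questions remain unanswered here. For $\alpha<1$ we do not claim that the upper bound in Theorem 4 is sharp, and we have not shown that elliptical tails are extremal. The obstacle is the sign of the last term in (10) below. We also do not know whether the factor $e/(e-1)$ in Theorem 5(b) can be removed. Finally, our proofs count facets. For $d\ge4$ the number of facets no longer determines the number of vertices, and we make no claim there.

## 5. Proofs

Since $\nu$ has no atoms in the radial direction, a Borel set meeting each ray in finitely many points is $\nu$-null. This applies to spheres, to hyperplanes that miss $0$, and to boundaries of convex bodies with $0$ in their interior.

**Proof of Theorem 1.** By (1), each half-space $\{u^Tx>1\}$, $u\in\Theta$, contains a closed ball of positive $\nu$-measure. The same ball serves for all nearby $u$. By compactness there are balls $O_1,\ldots,O_k$, bounded away from $0$ and with $\nu(O_j)>0$, such that every one of these half-spaces contains some $O_j$.

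If a finite set meets all of $tO_1,\ldots,tO_k$, its convex hull therefore contains the ball of radius $t$ about $0$. Since $\nu(tO_j)\to\infty$ as $t\downarrow0$, almost surely the hull of finitely many points of $\Pi$ contains a ball about $0$. Only finitely many points lie outside that ball, so $C$ is a polytope with $0$ in its interior. By the Mecke equation, $\kappa(\nu)=\mathbb E\,\nu(C^c)$.

Let $\bar F(t)=\mathbb P(\|X_1\|\ge t)$, and choose $a_n$ with $n\bar F(a_n)\to1$. The point processes $\{X_i/a_n:i\le n\}$ converge in distribution to $\Pi$ on $[-\infty,\infty]^d\setminus\{0\}$ [Resnick (1987), Proposition 3.21]. Pass to an almost surely convergent version. For each $\varepsilon\in(0,1)$ we then eventually have
$$(1-\varepsilon)C\subset C_n/a_n\subset(1+\varepsilon)C.$$
By (2) and homogeneity, $Y_n:=nP(C_n^c)\to\nu(C^c)$. As $\mathbb EY_n=np_n$, it remains to prove uniform integrability.

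By (2) there are $t_0,c>0$ such that $\bar F(t_0)\ge c$ and, for all $t\ge t_0$,
$$P(tO_j)\ge c\bar F(t),\qquad \bar F(2t)\ge c\bar F(t).$$
Given $0<y\le n$, let $t$ be the first of $t_0,2t_0,4t_0,\ldots$ with $n\bar F(t)\le y$. Then $n\bar F(t)\ge cy$, and so
$$\mathbb P(Y_n>y)\le\sum_{j=1}^k\big(1-P(tO_j)\big)^n\le ke^{-c^2y}.$$
For $y>n$ the probability is zero. ∎

For Theorems 2 and 3 we need some notation and three lemmas. Let $\alpha\ge1$. For $u\in\Theta$, draw $s$ from the probability measure $(u^Ts)_+^\alpha\sigma(ds)/g(u)$, and put $Z_u=s/(u^Ts)$. Then $u^TZ_u=1$ and $\mathbb E\|Z_u\|\le\sigma(\Theta)/g(u)$. In the coordinates $x=tz$, $t=u^Tx$, the restriction of $\nu$ to $\{u^Tx>0\}$ is
$$g(u)\,\alpha t^{-\alpha-1}dt\ \mathbb P(Z_u\in dz). \tag{4}$$

For a unit vector $v\perp u$, let $q$ be the quantile function of $W=v^TZ_u$, and set
$$I(u,v,\tau)=\int_\tau^1\big(q(t)-\mathbb EW\big)\,dt,\qquad0\le\tau\le1.$$
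As a function of $v$, this is the support function of the compact convex set
$$M(u,\tau)=\big\{\mathbb E[\xi(Z_u-\mathbb EZ_u)]:\ 0\le\xi\le1,\ \mathbb E\xi=1-\tau\big\}\subset u^\perp .$$
Up to translation and scale, $M(u,\tau)$ is a zonoid trimmed region of Koshevoy and Mosler (1997).

In the plane we take $u=(\cos\theta,\sin\theta)$ and $v=(-\sin\theta,\cos\theta)$, and we write $h(\theta)$, $W_\theta$, $q(\theta,\tau)$ and $I(\theta,\tau)$.

If $\sigma$ is uniform, $W$ has density $\varphi(z)=b(1+z^2)^{-1-\alpha/2}$. Denote its quantile function by $q_0$. The corresponding function $I$ is
$$I_0=\frac b\alpha(1+q_0^2)^{-\alpha/2}.$$
Since $I_0'=-q_0$ and $I_0''=-1/\varphi(q_0)$,
$$-\alpha I_0I_0''-I_0'^2=1,\qquad I_0(0)=I_0(1)=0. \tag{5}$$
The substitution $z=q_0(\tau)$ gives
$$c_2(\alpha)=4\pi\alpha\int_0^1I_0\,d\tau,\qquad c_3(\alpha)=2+4\pi^2\alpha^2\int_0^1I_0^2\,d\tau. \tag{6}$$

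**Lemma 1.** *For every tail measure of index $\alpha\ge1$,*
$$\kappa(\nu)=\begin{cases}\displaystyle 2\alpha\int_0^1\!\!\int_0^{2\pi}I(\theta,\tau)\,d\theta\,d\tau,&d=2,\\[3mm] \displaystyle 2+\alpha^2\int_0^1\!\!\int_\Theta|M(u,\tau)|\,du\,d\tau,&d=3,\end{cases}$$
*where $du$ is surface measure. In particular, $\kappa(\nu)=c_d(\alpha)$ for elliptical $\nu$.*

*Proof.* Linearly independent points $x_1,\ldots,x_d$ of $\Pi$ determine a hyperplane $\{y^Tx=1\}$, which almost surely contains no further point of $\Pi$. Thus $C$ is simplicial. For a simplicial polytope,
$$\#\text{vertices}=\#\text{facets}\quad(d=2),\qquad \#\text{vertices}=2+\tfrac12\,\#\text{facets}\quad(d=3). \tag{7}$$
By the multivariate Mecke equation, the expected number of facets is
$$\frac1{d!}\int e^{-g(y)}\,\nu(dx_1)\cdots\nu(dx_d), \tag{8}$$
the integral being over linearly independent tuples. This much holds for all $\alpha>0$.

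Write $x_i=s_i/t_i$ with $s_i\in\Theta$, so that $\nu(dx_i)=\alpha t_i^{\alpha-1}dt_i\,\sigma(ds_i)$. For fixed $s_1,\ldots,s_d$ we have $t_i=y^Ts_i$, so $dt_1\cdots dt_d=|\det(s_1,\ldots,s_d)|\,dy$. Now put $y=ru$ and use
$$\int_0^\infty r^{\alpha d-1}e^{-r^\alpha g(u)}dr=\frac{(d-1)!}{\alpha\, g(u)^d}.$$
Then (8) becomes
$$\frac{\alpha^{d-1}}d\int_\Theta\mathbb E\big|\det(Z_u^{(1)},\ldots,Z_u^{(d)})\big|\,du,$$
with independent copies $Z_u^{(i)}$ of $Z_u$.

For $d=2$ the expectation equals
$$\mathbb E\big|W_\theta^{(1)}-W_\theta^{(2)}\big|=2\int_0^1(2t-1)\,q(\theta,t)\,dt=4\int_0^1I(\theta,\tau)\,d\tau.$$
For $d=3$ it equals $3!$ times the volume of the zonoid $\{\mathbb E[\xi Z_u]:0\le\xi\le1\}$ [Vitale (1991)]. The section of this zonoid by the plane $u^Tx=1-\tau$ is a translate of $M(u,\tau)$. Now apply (7). The last assertion follows from (6) and linear invariance. ∎

**Lemma 2.** *For every tail measure on $\mathbb R^2$ of index $\alpha\ge1$ and every $\tau\in(0,1)$,*
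$$\int_0^{2\pi}h(\theta)^2I(\theta,\tau)^2\,d\theta\ \le\ I_0(\tau)^2\int_0^{2\pi}(h^2-h'^2)\,d\theta\ =\ 2|K|\,I_0(\tau)^2 .$$

*Proof.* The equality is the usual formula for area in terms of the support function.

*Step 1: an identity.* Assume first that $\sigma$ has a smooth positive density $f$. For $|\phi-\theta|<\pi/2$ put
$$F(\theta,\phi)=\mathbb P\big(W_\theta\le\tan(\phi-\theta)\big)=\frac1{g(\theta)}\int_{\theta-\pi/2}^{\phi}\cos^\alpha(t-\theta)f(t)\,dt .$$
This function is smooth and $F_\phi>0$, so $q$ is smooth on $\mathbb R\times(0,1)$. We have
$$\partial_\theta\cos^\alpha(t-\theta)=\alpha\tan(t-\theta)\cos^\alpha(t-\theta),$$
and the integrand vanishes at $t=\theta\pm\pi/2$. It follows that
$$\mathbb EW_\theta=\frac{g'}{\alpha g}=\frac{h'}h,\qquad F_\theta=\alpha\,\mathbb E\big[(W_\theta-\mathbb EW_\theta)\mathbf 1\{W_\theta\le\tan(\phi-\theta)\}\big].$$

Let $\phi(\theta,\tau)=\theta+\arctan q(\theta,\tau)$. At this value of $\phi$ we have $F=\tau$ and $F_\theta=-\alpha I$. Differentiating $F=\tau$ in $\theta$ and in $\tau$ gives $\phi_\theta=\alpha I\phi_\tau$, that is,
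$$1+q^2+q_\theta=\alpha Iq_\tau .$$
Put $U=hI$. Then $U_\tau=h'-hq$ and $U_{\tau\tau}=-hq_\tau$, so
$$-\alpha UU_{\tau\tau}-U_\tau^2=h^2(1+q^2+q_\theta)-(h'-hq)^2=h^2-h'^2+(h^2q)_\theta .$$
The last term integrates to zero over a period. With $a=2|K|$ we obtain
$$\int_0^{2\pi}\big(-\alpha UU_{\tau\tau}-U_\tau^2\big)\,d\theta=a\qquad\text{for all }\tau\in(0,1). \tag{9}$$

*Step 2: comparison.* Let $J(\tau)=(\int U^2d\theta)^{1/2}$ and $N(\tau)=\int U_\tau^2d\theta$. The function $J$ is positive and smooth on $(0,1)$. It tends to $0$ at both ends, by dominated convergence.

By the Cauchy–Schwarz inequality, $J'^2\le N$. Also $JJ''+J'^2=\int UU_{\tau\tau}\,d\theta+N$. Hence (9) gives
$$-\alpha JJ''-J'^2=a-(\alpha-1)(N-J'^2)\le a. \tag{10}$$
With $p=1+1/\alpha$, this says that
$$(J^p)''\ge-\frac{pa}{\alpha}\,J^{1/\alpha-1}.$$
By (5), the function $J_0=\sqrt a\,I_0$ satisfies the same relation with equality. Because $\alpha\ge1$, on any component of the open set $\{J>J_0\}$ we have
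$$(J^p-J_0^p)''\ge\frac{pa}\alpha\big(J_0^{1/\alpha-1}-J^{1/\alpha-1}\big)\ge0.$$
So $J^p-J_0^p$ would be convex and positive on that interval and zero at its ends, which is impossible. Therefore $J\le J_0$, as claimed.

*Step 3: general $\sigma$.* Take measures $\sigma_j\to\sigma$ weakly, each with a smooth positive density. Then $h_j\to h$ uniformly, so $|K_j|\to|K|$.

Fix $\theta$ such that $\sigma$ has no atom at $\theta\pm\pi/2$. This excludes only countably many values. The laws of $W_\theta$ under $\sigma_j$ converge weakly, together with their first absolute moments. Hence the quantile functions converge in $L^1(0,1)$, and $I_j(\theta,\tau)\to I(\theta,\tau)$. Fatou's lemma completes the proof. ∎

We use the planar Blaschke–Santaló inequality in the following form [Schneider (2014), Section 10.5]. If a convex body $L\subset\mathbb R^2$ has centroid $0$, then $|L||L^\circ|\le\pi^2$, with equality only for ellipses. Recall that $2|L^\circ|=\int_0^{2\pi}h_L^{-2}\,d\theta$, where $h_L$ is the support function of $L$.

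**Proof of Theorem 2.** By the Cauchy–Schwarz inequality and Lemma 2,
$$\int_0^{2\pi}I\,d\theta\le\Big(\int_0^{2\pi} h^2I^2d\theta\Big)^{1/2}\Big(\int_0^{2\pi} h^{-2}d\theta\Big)^{1/2}\le2I_0(\tau)\sqrt{|K||K^\circ|}.$$
Lemma 1 and (6) now give (3). If $K$ has centroid $0$, the Blaschke–Santaló inequality gives $\kappa(\nu)\le c_2(\alpha)$.

Suppose that equality holds. Then $K$ is an ellipse centered at $0$. A linear map applied to $\nu$ acts in the same way on $K$, so we may assume $h\equiv1$ on $\Theta$. For almost every $\tau$ we then have
$$\int I\,d\theta=2\pi I_0\qquad\text{and}\qquad\int I^2d\theta\le2\pi I_0^2,$$
so $\int(I-I_0)^2d\theta=0$. By continuity in $\tau$, it follows that $I(\theta,\cdot)=I_0$ for almost every $\theta$.

The identity $\mathbb EW_\theta=h'/h$ remains valid whenever $\sigma$ has no atom at $\theta\pm\pi/2$, and here $h'=0$. Thus $W_\theta$ has density $\varphi$ for almost every $\theta$. This means that $\sigma$ has constant density $b$ on almost every open half-circle, so $\sigma$ is uniform. The converse is in Lemma 1. ∎

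*Example for Remark 3.* Let $\sigma_\varepsilon$ be arc length on the arc of angles $[0,1]$, plus $\varepsilon$ times arc length on the whole circle. Take $\theta=\delta-\pi/2$ with $0<\delta<1$. As $\varepsilon\downarrow0$, the variable $W_\theta$ converges in law to $\cot\eta$, where $\eta$ has density proportional to $\sin^\alpha t$ on $(0,\delta)$.

The events $\eta<\delta/3$ and $\eta>2\delta/3$ have probabilities bounded below, uniformly in $\delta$. Two independent copies of $\cot\eta$ therefore have mean absolute difference at least a constant times $1/\delta$. Since $\int_0^1d\delta/\delta=\infty$, the formula in the proof of Lemma 1 and Fatou's lemma give $\kappa\to\infty$.

We turn to dimension three. Identify $SO(3)$ with the set of orthonormal frames $(u,v,\omega)$, where $\omega=u\times v$. Write $\langle w\rangle$ for the Haar average of a function $w$. Write $\langle w\rangle_u$ and $\langle w\rangle_\omega$ for its averages with $u$, respectively $\omega$, held fixed. The frames with a given $\omega$ form one orbit of the flow
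$$(u,v,\omega)\mapsto(u\cos\theta+v\sin\theta,\ -u\sin\theta+v\cos\theta,\ \omega).$$
Let $\partial$ denote the derivative along this flow.

The Funk transform $\mathcal Ff(u)$ is the mean of $f$ over the great circle orthogonal to $u$. It multiplies spherical harmonics of degree $2k$ by $(-1)^k\binom{2k}k4^{-k}$ [Groemer (1996), Chapter 3]. The absolute value of this number is at least $1/(2k+1)$. Consequently:

- every smooth even function is the transform of a smooth even function;
- every even Lipschitz function, being in the Sobolev space $H^1$, is the transform of an even $L^2$ function.

**Lemma 3.** *Let $w\in L^2(SO(3))$ be absolutely continuous on almost every orbit, with $\partial w\in L^2$. Suppose that $\langle w\rangle_u=1$ for almost every $u$, and that $\langle w\rangle_\omega$ is an even function of $\omega$. Then*
$$\langle w^2-(\partial w)^2\rangle\le1 .$$

*Proof.* Averaging over simultaneous rotations of the frame, against a smooth approximate identity, preserves the hypotheses and commutes with $\partial$. So we may assume that $w$ is smooth.

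Choose a smooth even $f$ with $\mathcal Ff(\omega)=\langle w\rangle_\omega$. Its mean over the sphere is $\langle w\rangle=1$. Define
$$w_0(u,v,\omega)=\frac12\int_0^\pi f(u\cos\theta+v\sin\theta)\sin\theta\,d\theta .$$
This function has three properties.

1. Averaging along an orbit gives $\langle w_0\rangle_\omega=\mathcal Ff(\omega)=\langle w\rangle_\omega$.
2. In polar coordinates about $u$, the average $\langle w_0\rangle_u$ is the mean of $f$ over the sphere. So $\langle w_0\rangle_u=1$.
3. Two integrations by parts give $w_0+\partial^2w_0=\frac12(f(u)+f(-u))=f(u)$.

Put $\mathcal E(w_1,w_2)=\langle w_1w_2-\partial w_1\,\partial w_2\rangle$ and $r=w-w_0$. By the third property, $\mathcal E(w_0,w_1)=\langle f(u)\,w_1\rangle$ for every smooth $w_1$. By the second, it follows that $\mathcal E(w_0,w_0)=1$ and $\mathcal E(w_0,r)=0$. By the first, $r$ has mean zero on every orbit, so Wirtinger's inequality gives $\mathcal E(r,r)\le0$. Hence $\mathcal E(w,w)\le1$. ∎

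**Proof of Theorem 3.** The function $1/h$ is even and Lipschitz on $\Theta$, so there is an even $\psi\in L^2(\Theta)$ with $\mathcal F\psi=1/h$. Writing the radial function of a body, here $K^\circ$, as a Funk transform is a device from the theory of intersection bodies [Lutwak (1988)]. We do not need $\psi$ to be positive. Put
$$w(u,v,\omega)=h(u)\psi(\omega).$$
Then $\langle w\rangle_u=1$ and $\partial w=\psi(\omega)\,\partial h\in L^2$. Moreover, $w$ is unchanged when $(v,\omega)$ is replaced by $(-v,-\omega)$. So Lemma 3 applies to $w$.

*Step 1: integration with $\omega$ fixed.* Project $\nu$ orthogonally onto $\omega^\perp$ and discard any mass at the origin. The result is a planar tail measure of index $\alpha$. For $u,v\in\omega^\perp$ it has the same $h(u)$ as $\nu$ and, by (4), the same law of $v^TZ_u$. Lemma 2 therefore gives
$$\langle h^2I^2\rangle_\omega\le I_0(\tau)^2\,\langle h^2-(\partial h)^2\rangle_\omega .$$
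Multiply by $\psi(\omega)^2$, average over $\omega$, and apply Lemma 3:
$$\langle w^2I^2\rangle\le I_0(\tau)^2\,\langle w^2-(\partial w)^2\rangle\le I_0(\tau)^2. \tag{11}$$

*Step 2: integration with $u$ fixed.* We claim that, for almost every $u$,
$$|M(u,\tau)|\le\pi\langle w^2I^2\rangle_u. \tag{12}$$
We may assume that $M=M(u,\tau)$ has positive area. The symmetric body $\bar M=(M-M)/2$ has support function
$$\bar I(v)=\tfrac12\big(I(u,v,\tau)+I(u,-v,\tau)\big).$$
The Blaschke–Santaló and Brunn–Minkowski inequalities give
$$\langle\bar I^{-2}\rangle_u=\frac{|\bar M^\circ|}\pi\le\frac\pi{|\bar M|}\le\frac\pi{|M|}.$$
Since $w$ is even in $v$,
$$\langle w^2I^2\rangle_u=\langle w^2\bar I^2\rangle_u+\langle w^2(I-\bar I)^2\rangle_u. \tag{13}$$
Finally, by the Cauchy–Schwarz inequality,
$$1=\langle w\rangle_u^2\le\langle w^2\bar I^2\rangle_u\,\langle\bar I^{-2}\rangle_u. \tag{14}$$
These three displays prove (12).

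Combining (11) and (12) gives $\int_\Theta|M(u,\tau)|\,du\le4\pi^2I_0(\tau)^2$. By Lemma 1 and (6), $\kappa(\nu)\le c_3(\alpha)$.

*Step 3: equality.* Suppose that $\kappa(\nu)=c_3(\alpha)$. The invertible linear maps preserving $\nu$ form a closed group $\mathcal G$. It preserves $K$ and is therefore compact. After a linear change of coordinates we may assume $\mathcal G\subset O(3)$. We carry out Steps 1 and 2 in these coordinates.

For almost every $u$ we have $\sigma(u^\perp)=0$. For such $u$, symmetry and (1) imply that the support of $Z_u$ spans $\mathbb R^3$. The zonoid in the proof of Lemma 1 then has interior points, so $|M(u,\tau)|>0$ for $0<\tau<1$.

Equality holds in (12) for almost every $(u,\tau)$. Equality in (14) makes $w$ a positive multiple of $\bar I^{-2}$, as a function of $v$. The last term of (13) must also vanish, so $I=\bar I$. By continuity, for almost every $u$,
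$$I(u,v,\tau)=I(u,-v,\tau)\qquad\text{for all }v\perp u\text{ and all }\tau .$$
Thus every linear functional of $Z_u-\mathbb EZ_u$ has a symmetric law. By the Cramér–Wold theorem, $2\mathbb EZ_u-Z_u$ has the law of $Z_u$.

By (4), the linear involution
$$A_ux=2(u^Tx)\,\mathbb EZ_u-x$$
preserves $\nu$ on $\{u^Tx>0\}$. By symmetry it does so on $\{u^Tx<0\}$ as well, and $\nu(u^\perp)=0$. So $A_u\in\mathcal G$.

The map $A_u$ is orthogonal, equals $-\mathrm{id}$ on $u^\perp$, and fixes the nonzero vector $\mathbb EZ_u$. It is therefore the half-turn about $u$. Being closed, $\mathcal G$ contains all half-turns, and these generate $SO(3)$. Hence $\nu$ is rotation invariant in the new coordinates. The converse is in Lemma 1. ∎

The last two theorems rest on a comparison with symmetrized hulls. For rotation invariant $\nu$, part (i) below is contained in Theorem 2.17 of Kabluchko, Marynych, Temesvari and Thäle (2019).

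**Lemma 4.** *Let $d\in\{2,3\}$.*

*(i) Let $\nu$ be a symmetric tail measure of any index, and let $\Pi'$ be a Poisson process with intensity $\nu/2$. Then $\operatorname{conv}(\pm\Pi')$ has $\kappa(\nu)$ vertices on average.*

*(ii) Let $\alpha\ge1$. Let $(s_i)$ be a finite or countable family of nonzero vectors spanning $\mathbb R^d$, with $\sum\|s_i\|^\alpha<\infty$. If the $V_i$ are i.i.d. Fréchet$(\alpha)$, then $\operatorname{conv}\{\pm V_is_i\}$ has at most $c_d(\alpha)$ vertices on average.*

*Proof.* (i) As in Lemma 1, the hull is simplicial. Linearly independent signed points $\pm x_1,\ldots,\pm x_d$ on the hyperplane $\{y^Tx=1\}$ form a facet exactly when $\Pi'$ has no point in $\{|y^Tx|>1\}$. This has probability $e^{-g(y)}$. The $2^d$ choices of signs cancel the factor $2^{-d}$ from the intensity. So the expected number of facets is again (8), and (7) applies.

(ii) Take
$$\sigma=\sum_i\|s_i\|^\alpha\big(\delta_{s_i/\|s_i\|}+\delta_{-s_i/\|s_i\|}\big).$$
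Then $\Pi'$ is a superposition of independent processes on the lines $\mathbb Rs_i$. The $i$th process has on average $r^{-\alpha}$ points of norm greater than $r\|s_i\|$. Its farthest point is therefore distributed as $V_is_i$, up to sign. Now apply (i) and Theorem 2 or 3. ∎

**Proof of Theorem 4.** A centrally symmetric polytope of dimension $d$ has at least $2d$ vertices. It has exactly $2d$ if they lie on $d$ lines through its center. Lemma 4(i) thus gives the lower bound and the stated case of equality.

It remains to prove the upper bound for $\alpha<1$. Write $\Pi'=\{x_i\}$, and let $V_i$ be i.i.d. Fréchet$(1)$, independent of $\Pi'$. Since $\mathbb EV_1^\alpha<\infty$, the points $V_ix_i$ form a Poisson process with intensity $(\mathbb EV_1^\alpha)\,\nu/2$. By Lemma 4(i), $\operatorname{conv}\{\pm V_ix_i\}$ has $\kappa(\nu)$ vertices on average.

On the other hand, $\sum\|x_i\|<\infty$ almost surely, because $\alpha<1$. Applying Lemma 4(ii) with index $1$, conditionally on $\Pi'$, bounds that average by $c_d(1)$. ∎

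**Proof of Theorem 5.** Write $X_i=V_iS_i$. For $k\ge d$ let $\tilde C_k=\operatorname{conv}\{\pm X_1,\ldots,\pm X_k\}$. In case (a), Lemma 4(ii), applied conditionally on the $S_i$, shows that $\tilde C_k$ has at most $c_d(\alpha)$ vertices on average.

In case (b), put $V_i'=(-\log(1-V_i^{-\alpha}))^{-1/\alpha}$. This variable is Fréchet$(\alpha)$, and $V_i'\le V_i$. Let $\rho_i$ be the largest $r$ such that $rS_i\in\operatorname{conv}\{\pm V_jS_j: j\le k,\ j\ne i\}$. Define $\rho_i'\le\rho_i$ in the same way from the $V_j'$.

The points $\pm X_i$ are vertices of $\tilde C_k$ exactly when $V_i>\rho_i$. Conditionally on all the $S_j$ and on the $V_j$ with $j\neq i$, this has probability
$$\min(1,\rho_i^{-\alpha})\le\min\big(1,(\rho_i')^{-\alpha}\big)\le\frac e{e-1}\Big(1-\exp\big(-(\rho_i')^{-\alpha}\big)\Big).$$
The last bracket is the conditional probability that $V_i'>\rho_i'$. Summing over $i$ and using case (a), we find that $\tilde C_k$ has at most $\frac e{e-1}c_d(\alpha)$ vertices on average.

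It remains to pass from $\tilde C_k$ to $C_n$. Both are almost surely simplicial. Let $y$ solve $y^TX_i=1$ for $i\le d$, and put $Q=P\{x:y^Tx>1\}$. By symmetry, $Q\le1/2$. The expected number of facets of $\tilde C_k$ is
$$m_k=2^d\binom kd\,\mathbb E(1-2Q)^{k-d}.$$
By the binomial theorem, the expected number of facets of $C_n$ is
$$\binom nd\mathbb E\big[(1-Q)^{n-d}+Q^{n-d}\big]=\sum_{k=d}^n2^{-n}\binom nkm_k+\binom nd\mathbb EQ^{n-d}\le\max_{d\le k\le n}m_k+\binom nd2^{d-n}.$$
Both claims now follow from (7) and $\mathbb ET_n=np_{n-1}$. ∎
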